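\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[boxruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf Sampling from Log-Concave Distributions over Polytopes\\
with $(LR)^{4/3+\eps}$ Function Evaluations per Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a value oracle for an $L$-Lipschitz convex function $f$ on a polytope
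$K\subset\R^d$ that has $m$ inequalities and lies in a ball of radius $R$, we study
the cost of sampling from $\pi\propto e^{-f}$. The soft-threshold Dikin walk of
Mangoubi and Vishnoi takes $\tO(md+dL^2R^2)$ steps per sample from a warm start,
each with one evaluation of $f$. The best known dimension-free bound is
$\tO(L^2R^2)$ evaluations per sample. For every fixed $\eps>0$, we give a Markov
chain that produces a new sample, nearly independent of the earlier ones, every
$\tO((LR)^{4/3+\eps})$ steps, with $\tO(1)$ expected evaluations per step. It needs
no warm start, and its one-time set-up takes $\tO(L^2R^2)$ evaluations. We thus
obtain $(LR)^{2/3-\eps}$ samples for the number of evaluations previously needed
for one. No random-walk Metropolis chain with a fixed symmetric log-concave proposal
has a worst-case exponent below $4/3$. The main ingredient is a new inequality: in
the norm defined by the covariance of $\pi$, the gradient of $f$ deviates from its
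mean by only $\tO((LR)^{2/3+\eps})$ on average, whatever the constraints are.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

Let $K:=\{\theta\in\R^d:A\theta\le b\}$ be a polytope with $m$ inequalities that
lies in a ball of radius $R$, and let $f:K\to\R$ be convex and $L$-Lipschitz. We
wish to sample from $\pi(\theta)\propto e^{-f(\theta)}$ on $K$. The polytope is
given explicitly, while $f$ is available only through its values.

This problem arises in Bayesian inference with constrained parameters and in the
exponential mechanism of differential privacy. In both, $f$ is a sum of losses over
a dataset. An evaluation of $f$ is then a pass over the data, and $L$ grows with the
size of the dataset. In Bayesian inference one also needs many samples, since
posterior means and credible intervals are estimated by averaging. It is therefore
natural to ask how the number of evaluations per sample grows with $LR$.

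One line of work treats $\pi$ as an arbitrary log-concave density \cite{LV}. Such a
density can be put in isotropic position with $\tO(d^3)$ evaluations \cite{LPST},
improving on \cite{JLLV,KV}. After that, each step of a chain with constant spectral
gap costs $\tO(d^2)$ evaluations \cite{KVZ,KV}. These bounds are polylogarithmic in
$LR$, and they do not improve when $LR$ is small compared to the dimension.

A second line of work uses barrier functions for $K$. Mangoubi and Vishnoi \cite{MV}
add a multiple of the identity to the Hessian of the log-barrier. Their main theorem
states that the resulting soft-threshold Dikin walk reaches total variation (TV)
error $\delta$ from a $w$-warm start in
\begin{equation}\label{eq:MV}
O\big((md+dL^2R^2)\log(w/\delta)\big)
\end{equation}
steps, each with one evaluation of $f$. If $f$ is $\beta$-smooth, $L^2$ is replaced
by $\beta$. Later work lowered the arithmetic cost of a step \cite{MV2}, replaced
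$md$ by $\tO(d^2)$ \cite{GKMSZ}, and replaced $R^2$ by the largest variance of $\pi$
when $f$ is smooth \cite{JC}. For uniform and exponential targets, see
\cite{CK,GSTY}.

The best dependence on $LR$ comes from the proximal sampler \cite{LST}. Gopi, Lee
and Liu \cite{GLL} show how to implement it for Lipschitz $f$ from values alone,
which gives $\tO(L^2R^2)$ evaluations per sample. See \cite{CCDR} for a related
bound with gradient queries. To our knowledge, every known dimension-free bound on
the number of evaluations per sample is at least quadratic in $LR$. The reason is
the same in each case. The chain moves by at most about $1/L$ along any fixed
direction, and $\pi$ may have a direction of length $R$.

\section{Our results}

We show that the exponent $2$ can be lowered to $4/3+\eps$. As in \cite{MV}, our
proposals use a matrix regularized by a multiple of the identity. Ours is an
estimate of the covariance of $\pi$, and it lengthens the steps in the directions
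where $\pi$ is long.

We write $|\cdot|$ for the Euclidean norm, $B(a,r)$ for a Euclidean ball,
$\|v\|_M:=\sqrt{v^\top Mv}$, and $\|\cdot\|$ and $\|\cdot\|_{\HS}$ for the operator
and Hilbert--Schmidt norms. The letters $C,c$ denote positive universal constants,
and $C_\eps$ denotes a constant depending only on $\eps$. We work in the real
arithmetic model.

\begin{theorem}[Sampling with $(LR)^{4/3+\eps}$ evaluations per sample]
\label{thm:main}
Fix $\eps\in(0,1)$. There is an algorithm (Algorithm~\ref{alg:main}) with the
following guarantee. Its input is $\delta\in(0,1)$, $N\in\mathbb N$, $L>0$, a
polytope $K=\{\theta:A\theta\le b\}$ with $B(a,r)\subseteq K\subseteq B(0,R)$, and a
value oracle for a convex $L$-Lipschitz function $f:K\to\R$. Its output is a sequence
$\theta_1,\dots,\theta_N$ whose joint law is within TV distance $\delta$ of
$\pi^{\otimes N}$. With $\Lambda:=2+LR$, its set-up phase makes $\tO(\Lambda^2)$
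evaluations of $f$ in expectation. After the set-up, each sample takes
\[
\tO\big(\Lambda^{4/3+\eps}\big)
\]
Markov chain steps, and each step makes $\tO(1)$ evaluations in expectation. Here
$\tO$ hides a factor $\log^{C_\eps}(4dN\Lambda/\delta)$. The expected number of
arithmetic operations is $(\Lambda^2+N\Lambda^{4/3+\eps})$ times a polynomial in
$m$, $d$ and $\log(N\Lambda R/(r\delta))$.
\end{theorem}

The table compares the numbers of evaluations for $N$ samples, up to logarithms.
\begin{center}
\begin{tabular}{lll}
Method & Evaluations of $f$ & Warm start\\\hline
Soft-threshold Dikin walk \cite{MV} & $N(md+dL^2R^2)$ & needed\\
Robust Dikin walk \cite{GKMSZ} & $N(d^2+dL^2R^2)$ & needed\\
Rounding, then sampling \cite{LPST,KV} & $d^3+Nd^2$ & not needed\\
Proximal sampler \cite{GLL} & $NL^2R^2$ & not needed\\
Theorem~\ref{thm:main} & $L^2R^2+N(LR)^{4/3+\eps}$ & not needed
\end{tabular}
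\end{center}
Per sample, Theorem~\ref{thm:main} improves on \eqref{eq:MV} by a factor of at least
$d(LR)^{2/3-\eps}$, and on \cite{GLL} by a factor $(LR)^{2/3-\eps}$. For small
enough $\eps$, it also improves polynomially on $d^2$ whenever $LR\le d^{3/2-c}$.

The theorem has two limitations. For $N=1$ the set-up dominates. The total is then a
factor $d$ below \eqref{eq:MV}, but it only matches \cite{GLL}. Also, the gain is in
steps and evaluations. Each of our steps samples a Gaussian restricted to $K$, which
uses no evaluations but may take more arithmetic than a Dikin step.

Theorem~\ref{thm:main} rests on the following inequality. The function $V_0$ may
take the value $+\infty$, so it can encode any convex constraint.

\begin{theorem}[Fluctuation of the gradient]\label{thm:grad}
Let $f:\R^d\to\R$ be convex and $L$-Lipschitz, let $V_0$ be convex, and let
$\mu\propto e^{-f-V_0}$ be a compactly supported probability density. Let $\Sigma$
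be its covariance matrix, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Put
$\lambda_{d+1}:=0$ and $\Gamma:=2+L\sqrt{\lambda_1}$. Then, for all $\eps\in(0,1)$
and $1\le k\le d$,
\[
\E_\mu\|\nabla f-\E_\mu\nabla f\|_\Sigma\le
\log^{C_\eps}(4d\Gamma)\,\big(k+\Gamma^\eps L\sqrt{\lambda_{k+1}}\big).
\]
\end{theorem}

The trivial bound is $2L\sqrt{\lambda_1}$, which can be of order $LR$. On a ball of
radius $R$ we have $\lambda_{k+1}\le R^2/k$, so $k\approx(LR)^{2/3}$ gives
$\tO((LR)^{2/3+\eps})$. The case $k=d$ corresponds to the known $O(d)$ bound on the
perimeter of an isotropic log-concave measure; see \cite{EGT}.

Section~\ref{sec:overview} outlines the proofs, and Section~\ref{sec:proof} gives
them in full. Section~\ref{sec:ext} discusses whether the bounds can be improved.

\paragraph{Detailed comparison to earlier samplers.}
Our Markov chain is a preconditioned form of the In-and-Out sampler of Kook, Vempala
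and Zhang \cite{KVZ}, run on the epigraph of $f$ as in \cite{KV}. Our bound on its
number of trials adapts their argument. Absorbing $K$ into the proposal is from
\cite{GLL}. Proposals built from an empirical covariance plus a multiple of the
identity go back to adaptive Metropolis \cite{HST}. Drawing more samples as they
become cheaper is the rounding strategy of \cite{JLLV}. Our independence argument is
an averaged form of the entropy conservation argument of Chen and Eldan \cite{CE}.
Mutual information along samplers was studied in \cite{LMW}.

The main new ingredient is Theorem~\ref{thm:grad}, which shows that the longer steps
are accepted. We also use the recently proved Kannan--Lov\'asz--Simonovits (KLS)
conjecture \cite{SZ,BKL,BaK}.

\paragraph{Smooth log-densities.}
The same algorithm covers the second case of the theorem of \cite{MV}, where their
bound is $\tO(md+d\beta R^2)$ per sample. Here the Brascamp--Lieb inequality takes
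the place of Theorem~\ref{thm:grad}. The proof is in Appendix~\ref{app:smooth}.

\begin{corollary}[Smooth $f$]\label{cor:smooth}
If $f$ is convex and $\beta$-smooth on $K$, then one can sample from
$\pi^{\otimes N}$ within TV distance $\delta$ with
$\tO\big(d+(1+\beta R^2)^2+N(1+\beta R^2)\big)$ evaluations of $f$ in expectation.
\end{corollary}

\paragraph{Bayesian inference.}
Suppose that $f$ is a sum of $n$ hinge losses with unit-norm data, and that
$R=O(1)$, $m=O(d)$ and $n=d$, the regime of the examples in \cite{MV}. Then
\eqref{eq:MV} gives $\tO(d^3)$ passes over the data per sample. Both \cite{GLL} and
sampling after rounding give $\tO(d^2)$. Theorem~\ref{thm:main} gives
$\tO(d^{4/3+\eps})$. In particular, the posterior mean of a bounded statistic can be
estimated to accuracy $\gamma$ with $\tO(d^2+d^{4/3+\eps}\gamma^{-2})$ passes in
total, instead of $\tO(d^2\gamma^{-2})$.

\section{Overview of proof of Theorem~\ref{thm:main} -- Main Result}
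\label{sec:overview}

In this section we take $L=1$ and ignore logarithms and factors $R^\eps$.

\paragraph{Lengthening the steps in the long directions.}
Since $\tr\Sigma\le R^2$, at most $R^2/\kappa$ directions have variance above
$\kappa$. Steps with covariance $I+\Sigma/\kappa$ would cross all directions in
about $\kappa$ steps. They can be implemented with few evaluations if $f$ changes by
$O(1)$ along a step, apart from a fixed linear function that can be absorbed into
the proposal. So we need $\|\nabla f-\E\nabla f\|_\Sigma\lesssim\sqrt\kappa$ at a
typical point. The Lipschitz condition alone gives this only for $\kappa=R^2$.

In isotropic coordinates write $x=(z,x')$, where $z\in\R^k$ holds the $k$ longest
directions. Then $f$ is $\sigma$-Lipschitz in $x'$, with $\sigma=R/\sqrt k$. The
marginal of $z$ is an isotropic log-concave law on $\R^k$, so its potential has a
gradient of average size $O(k)$. This suggests the bound $k+\sigma$, which equals
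$2R^{2/3}$ at $k=R^{2/3}$.

However, $\nabla_zf$ is governed by the conditional law of $z$ given $x'$, and this
law can be far thinner than the marginal. For example, take $k=1$,
$f=(|x'|^2-\sqrt d\,z)_+$ and $V_0=\sqrt d\,z/2$. Then $z$ has variance about $2$
and is uncorrelated with $x'$. Yet $x'$ determines $z$ to within $1/\sqrt d$, and
$\partial_zf$ fluctuates by $\sqrt d$. Thus $x'$ must be allowed to follow when $z$
moves.

\paragraph{A coupling in which the short directions follow.}
In the analysis only, we run a Langevin diffusion in which the noise in $z$ is
scaled down by a small factor $\rho$. A sample is then a function of two independent
noises, $\xi$ for $z$ and $\eta$ for $x'$. If we resample $\xi$ and keep $\eta$,
then $z$ moves across its range and $x'$ follows. It\^o's formula shows that $f$
departs from its tangent plane by at most $k$ on average along this move.

Regressing the move on a suitable function of $\xi$ gives a $k\times k$ matrix
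$J(\eta)$ and a fixed vector $v$ such that
\[
|J(\eta)^\top(\nabla_zf-v)|\lesssim k+\sigma/\rho .
\]
It remains to show that $J(\eta)$ has a bounded inverse.

\paragraph{Inverting the random matrix.}
The mean of $J$ is well conditioned, and $J^\top u$ fluctuates by only $\rho$ for
each fixed unit vector $u$. This does not make $H=I-J(\E J)^{-1}$ small in operator
norm. For instance, if $G$ is a standard Gaussian vector, then
$H=Ge_1^\top/\sqrt k$ has tiny rows and norm about $1$. Bounding $\|H\|$ by
$\|H\|_{\HS}$ would force $\rho<1/\sqrt k$ and lose the whole gain.

In this example, though, $H^2$ is small. We show that this is general: each squaring
of a power of $H$ reduces its mean squared Hilbert--Schmidt norm by a factor of
about $\rho$ (Lemma~\ref{lem:nil}). With $\rho\approx R^{-\eps}$, a constant power
of $H$ is small, and a finite Neumann series inverts $I-H$.

\paragraph{Bounding the number of Markov chain steps.}
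A spectral gap of $1/\kappa$ makes samples taken $\kappa$ steps apart nearly
uncorrelated. Independence in TV distance is stronger, because the previous sample
is a cold start for the next one. We show that the mutual information with the past
also contracts at rate $1/\kappa$, up to a negligible additive error
(Lemma~\ref{lem:info}).

\paragraph{Bounding the cost of the set-up.}
We start with $\kappa=R^2$, where $\Sigma$ is not needed. At level $\kappa$ a sample
costs $\kappa$ evaluations, and about $R^2/\kappa$ samples determine
$\Sigma+\frac\kappa2I$ up to a constant factor. So $\kappa$ can be halved at a cost
of $R^2$. We repeat this until $\kappa\approx R^{4/3}$.

\section{Extension to a smaller exponent?}\label{sec:ext}

The exponent $2/3$ obtained from Theorem~\ref{thm:grad} cannot be lowered. Nor can a
better choice of fixed log-concave proposal lower the exponent $4/3$ for the
Metropolis rule. The proof is in Appendix~\ref{app:lower}.

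\begin{proposition}\label{prop:lower}
Let $d\ge2$, $K=[-d,d]^d$ and $f(\theta)=\|\theta\|_\infty$, so that $LR=d^{3/2}$.
Then $\E_\pi\|\nabla f-\E_\pi\nabla f\|_\Sigma\ge c(LR)^{2/3}$. Moreover, every
random-walk Metropolis chain for $\pi$ whose increments have a fixed symmetric
log-concave density has spectral gap at most $C(LR)^{-4/3}$.
\end{proposition}

This is not a lower bound for all algorithms. We also leave open whether the first
sample can be drawn with $(LR)^{2-c}$ evaluations, and whether the factor
$\Gamma^\eps$ in Theorem~\ref{thm:grad} can be removed.

\section{Algorithm}\label{sec:alg}

We increase $L$ to $\Lambda/R$ and rescale, so that from now on $f$ is $1$-Lipschitz
and $K\subseteq B(0,\Lambda)$. The chain runs on pairs $u=(\theta,s)\in\R^{d+1}$.
Define
\[
\mathfrak m(du):=e^{-s}\,\mathbf 1\{\theta\in K\}\,du,\qquad
\bar\pi(du)\propto\mathbf 1\{s\ge f(\theta)\}\,\mathfrak m(du).
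\]
Under $\bar\pi$, the point $\theta$ has law $\pi$, and $s-f(\theta)$ is an
independent standard exponential variable. For a positive definite $\Phi$ and
$y\in\R^{d+1}$, define the proposal distribution
\[
q_y(du)\propto\exp\big(-\tfrac12\|u-y\|_{\Phi^{-1}}^2\big)\,\mathfrak m(du).
\]
It does not involve $f$. We use the parameters
\[
\ell:=\lceil C\log(4dN\Lambda/\delta)\rceil,\qquad
\kappa_*:=\Lambda^{4/3+\eps}\log^{C_\eps}(4d\Lambda),
\]
with sufficiently large constants.

\begin{algorithm}[ht]
\caption{$\mathrm{Walk}(u,\hat\Sigma,\kappa)$}\label{alg:walk}
Set $\Phi\gets(I+\hat\Sigma/\kappa)/(144\ell)$\;
\For{$i=1,\dots,\lceil C\ell^3\kappa\rceil$}{
Sample $y\sim N(u,\Phi)$\;
Sample $(\theta,s)\sim q_y$ repeatedly until $f(\theta)\le s$; abort the whole
algorithm after $\lceil e^\ell\rceil$ failed trials\;
Set $u\gets(\theta,s)$\;}
\Return $u$\;
\end{algorithm}

\begin{algorithm}[ht]
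\caption{Sampler with a regularized covariance}\label{alg:main}
\KwIn{$A$, $b$, $B(a,r)$, $\Lambda$, $N$, $\delta$, and a value oracle for $f$.}
\KwOut{Points $\theta_1,\dots,\theta_N$.}
Sample $u$ from $\bar\pi$ by Lemma~\ref{lem:init}, and set $\hat\Sigma\gets0$,
$\kappa\gets\Lambda^2$\;
\While{$\kappa\ge2\kappa_*$}{
Set $n\gets\lceil C\ell\Lambda^2/\kappa\rceil$\;
\For{$i=1,\dots,2n+1$}{
Set $u=(\theta,s)\gets\mathrm{Walk}(u,\hat\Sigma,\kappa)$ and
$w_i\gets(\theta,f(\theta))$\;}
Set $\hat\Sigma\gets\frac1{2n}\sum_{i=1}^n(w_{2i}-w_{2i-1})(w_{2i}-w_{2i-1})^\top$
and $\kappa\gets\kappa/2$\;}
\For{$i=1,\dots,N$}{
Set $u=(\theta,s)\gets\mathrm{Walk}(u,\hat\Sigma,\kappa)$ and output
$\theta_i:=\theta$\;}
\end{algorithm}

The set-up phase is everything before the last loop. An \emph{ideal step} is an
iteration of Algorithm~\ref{alg:walk} with exact proposals and no limit on the
number of trials. It draws $y$ given $u$, and then draws $u$ from its conditional
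law given $y$ under the prior $\bar\pi$. Hence it preserves $\bar\pi$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

In the analysis we extend $f$ to a convex $1$-Lipschitz function on $\R^d$. We use
the following three results.

\begin{fact}[KLS \cite{SZ,BKL,BaK}]\label{fact:kls}
If $X$ is log-concave with covariance $\Sigma$ and $\varphi$ is locally Lipschitz,
then $\Var\varphi(X)\le C\,\E\|\nabla\varphi(X)\|_\Sigma^2$. Equivalently
\cite{Mil}, $\E|\varphi(X)-\E\varphi(X)|\le C\,\E\|\nabla\varphi(X)\|_\Sigma$.
\end{fact}

Let $X$ be isotropic and log-concave in $\R^n$, and let $Y_t:=tX+B_t$ for an
independent Brownian motion $B$. Let $\mathcal F_t$ be the filtration of $Y$, and
put $a_t:=\E[X\mid\mathcal F_t]$ and $\mathsf A_t:=\Cov(X\mid\mathcal F_t)$. The law
of $X$ given $\mathcal F_t$ is the law of $X$ reweighted by
$e^{Y_t\cdot x-t|x|^2/2}$, so it is $t$-strongly log-concave. Also
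$da_t=\mathsf A_t\,d\tilde B_t$ for an $\mathcal F_t$-Brownian motion $\tilde B$.

\begin{fact}[{\cite[Proposition 2.3 and (44)]{BK}}]\label{fact:loc}
Let $\ell_0\ge\max(2,\log n)$. With probability at least $1-e^{-20\ell_0}$, we have
$\frac12I\preceq\mathsf A_t\preceq2I$ for all $0\le t\le c/\ell_0$.
\end{fact}

In \cite{BK} the failure probability is $n^{-20}$ and the time is
$c/(\kappa_n^2\log n)$, where their constant $\kappa_n$ is $O(1)$ by
Fact~\ref{fact:kls}. The form above follows by appending independent coordinates
until the dimension is $\lceil e^{\ell_0}\rceil$. Their assumption of compact
support is removed by conditioning on large balls and applying Fatou's lemma.

\begin{fact}[\cite{GLL}]\label{fact:gll}
Let $\psi$ be $\mu$-strongly convex on a convex set $K$ of diameter $D$, and let $f$
be convex and $G$-Lipschitz on $K$. One can sample from the density
$\propto e^{-f-\psi}$ on $K$ within TV distance $\delta'$ in
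$O\big(\frac{G^2}\mu\log^2\frac{G^2(d/\mu+D^2)}{\delta'}\big)$ steps. In expectation,
a step uses $O(1)$ values of $f$ and $O(1)$ samples from densities on $K$
proportional to $e^{-\psi}$ times a Gaussian.
\end{fact}

We also use some standard facts; see \cite{Bog,Led,Pis}.
\begin{itemize}
\item A function of a Brownian path is \emph{$\rho$-Lipschitz} if adding $h$ to the
path changes it by at most $\rho\|\dot h\|_{L^2}$. A real $\rho$-Lipschitz function
is subgaussian with variance proxy $\rho^2$. It has derivatives $\partial_i$ along
an orthonormal basis of such shifts, and its gradient has norm at most $\rho$.
\item Vector-valued Lipschitz functions $F$ satisfy the Poincar\'e inequality
$\E|F-\E F|^2\le\E\|\nabla F\|_{\HS}^2$ and the Maurey--Pisier inequality
$\E|F-\E F|\le\frac\pi2\E\|\nabla F\|_{\HS}$.
\item A $t$-strongly log-concave law has Poincar\'e constant at most $1/t$ and is
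subgaussian with variance proxy $1/t$. For $t=1$, two sets at distance $\Delta$ have
probabilities whose product is at most $e^{-\Delta^2/4}$.
\item A real log-concave variable $Z$ satisfies $(\E Z^2)^{1/2}\le C\,\E|Z|$.
\end{itemize}

\subsection{Bounding the cost of a proposal and of the initial point}

\begin{lemma}\label{lem:init}
Each proposal of Algorithm~\ref{alg:walk} can be sampled within TV distance
$e^{-5\ell}$ with no evaluations of $f$ and
$\mathrm{poly}(m,d,\ell,\log(R/r))$ expected arithmetic operations. One sample from
$\bar\pi$ can be drawn within TV distance $e^{-4\ell}$ with $O(\Lambda^2\ell^2)$
expected evaluations, and a similar polynomial number of operations per evaluation.
\end{lemma}

\begin{proof}
Under $q_y$, the point $\theta$ is a Gaussian restricted to $K$, and $s$ given
$\theta$ is Gaussian. The eigenvalues of $\Phi$ lie between $1/(144\ell)$ and
$\Lambda^2$. So the log-density of $\theta$ varies over $K$ by at most a polynomial
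in $\Lambda$, $\ell$ and the norm of the first $d$ coordinates of $y$. This norm has
Gaussian tails. The log-concave sampler of \cite{LV} is polynomial in the dimension
and in the logarithms of this variation, of $R/r$ and of the inverse error. This
proves the first claim.

For the second claim, apply Fact~\ref{fact:gll} with
$\psi=|\theta|^2/(2\Lambda^2)$ and $\delta'=e^{-5\ell}$. Accept the result with
probability $e^{\psi(\theta)-1/2}\in[e^{-1/2},1]$, and otherwise repeat. Then set
$s$ to $f(\theta)$ plus an independent standard exponential variable.
\end{proof}

\subsection{Bounding the step size}

This subsection proves Theorem~\ref{thm:grad}. We begin with two lemmas.

\begin{lemma}[Small rows give small powers]\label{lem:nil}
Let $H$ be a $k\times k$ matrix that is a Lipschitz function of a Brownian path.
Suppose that $\E H=0$ and that, almost surely, $\|H\|\le1$ and
$\sum_i\partial_iH\,\partial_iH^\top\preceq\rho^2I$. Then, for $p=2^j$,
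\[
\E\|H^p\|_{\HS}^2\le k(3p\rho)^j .
\]
\end{lemma}

\begin{proof}
Put $e_n:=\E\|H^n\|_{\HS}^2$. Since $e_1\le k$, it suffices to prove
$e_{2n}\le3n\rho\,e_n$. We may assume $\rho\le1$. Let $F:=H^n$, $G:=F^\top F$ and
$G':=FF^\top$. Then
\begin{equation}\label{eq:split}
e_{2n}=\E\tr(GG')=\tr(\E G\,\E G')+\E\tr\big((G-\E G)G'\big).
\end{equation}
The Poincar\'e inequality for $H^\top u$ gives $\E HH^\top\preceq\rho^2I$. Since
$G'\preceq HH^\top$, the first term of \eqref{eq:split} is at most
$\rho^2\tr\E G=\rho^2e_n$.

For the second term, $\partial_iG$ is the sum of the matrix
\[
F^\top\partial_iF=\sum_{a=0}^{n-1}F^\top H^a\,(\partial_iH)\,H^{n-1-a}
\]
and its transpose. By hypothesis,
$\sum_i\|P\,\partial_iH\|_{\HS}^2\le\rho^2\|P\|_{\HS}^2$ for every matrix $P$. Take
$P=F^\top H^a$ and use $\|H\|\le1$. This gives
$(\sum_i\|\partial_iG\|_{\HS}^2)^{1/2}\le2n\rho\|F\|_{\HS}$. By the Poincar\'e
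inequality, $\E\|G-\E G\|_{\HS}^2\le4n^2\rho^2e_n$. Also
$\E\|G'\|_{\HS}^2\le e_n$. By Cauchy--Schwarz, the second term of \eqref{eq:split}
is at most $2n\rho\,e_n$.
\end{proof}

\begin{lemma}\label{lem:avg}
Let $\zeta\in\R^k$ be centered and subgaussian with variance proxy $1$. Let $h$ be a
Hilbert-space-valued random variable on the same probability space. For every
$\Theta\ge2$,
\[
\|\E[h\otimes\zeta]\|_{\HS}\le
C\sqrt{\log\Theta}\,\big(\E|h|+\Theta^{-1}(\E|h|^2)^{1/2}\big).
\]
\end{lemma}

\begin{proof}
The left side is the supremum of $\E\langle h,P\zeta\rangle$ over operators with
$\|P\|_{\HS}=1$. Let $q:=2\log_2\Theta$, with conjugate exponent $q'$. Minkowski's
inequality in $L^{q/2}$, applied to the squared coordinates of $P\zeta$, gives
$\|P\zeta\|_{L^q}\le C\sqrt q$. By interpolation,
\[
\|h\|_{L^{q'}}\le\|h\|_{L^1}^{1-2/q}\|h\|_{L^2}^{2/q}
\le2\big(\|h\|_{L^1}+\Theta^{-1}\|h\|_{L^2}\big).
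\]
H\"older's inequality completes the proof.
\end{proof}

We first treat strongly log-concave measures.

\begin{proposition}\label{prop:strong}
Write $x=(z,x')\in\R^k\times\R^{d-k}$ with $k\ge1$. Let $\nu\propto e^{-V}$ with
$V=f+V_0$, where $f$ and $V_0-|x|^2/2$ are convex. Let $\Gamma\ge2$ and
$\ell_0\ge\max(2,\log\Gamma)$, and suppose that
\[
|\nabla f|\le\Gamma,\qquad|\nabla_{x'}f|\le\sigma,\qquad
\Cov_\nu(z)\succeq I/\ell_0 .
\]
Then $\E_\nu|\nabla_zf-\E_\nu\nabla_zf|\le\ell_0^{C_\eps}(k+\Gamma^\eps\sigma)$ for
all $\eps\in(0,1)$.
\end{proposition}

\begin{proof}
The claim is trivial if $k>\Gamma$, so let $k\le\Gamma$. Replace $f$ and
$V_0-|x|^2/2$ by their Moreau envelopes. This preserves the gradient bounds. As the
parameter tends to $0$, the gradients of the envelopes of $f$ converge almost
everywhere, and the measures converge in TV distance and in their second moments. So
we may assume that $\nabla f$ and $\nabla V$ are Lipschitz and that
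$\Cov_\nu(z)\succeq I/(2\ell_0)$. For a large constant $C_0$, set
\[
j:=\lceil3/\eps\rceil,\qquad p:=2^j,\qquad M:=5\ell_0,\qquad
\rho:=\frac{\Gamma^{-\eps}}{C_0\,p\,M^{2p}} .
\]

\emph{Step 1: the coupling.}
Let $D:=\mathrm{diag}(\rho I_k,I_{d-k})$, and consider
\[
dX_t=-D^2\nabla V(X_t)\,dt+\sqrt2\,D\,d(\xi_t,\eta_t),\qquad t\le0,
\]
where $\xi$ and $\eta$ are independent Brownian motions in $\R^k$ and $\R^{d-k}$.
This diffusion preserves $\nu$. By strong convexity, two solutions with the same
noise approach each other exponentially fast. Letting the starting time tend to
$-\infty$, we obtain a stationary solution that depends on the noise alone. Write
$X=(z,x')=T(\xi,\eta)\sim\nu$ for its value at time $0$.

Add $h$ to the noise, and let $e_t$ be the resulting change in the solution. Strong
convexity gives
\[
\tfrac12\tfrac d{dt}|D^{-1}e_t|^2\le-|e_t|^2+\sqrt2\,e_t\cdot D^{-1}\dot h_t
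\le\tfrac12|D^{-1}\dot h_t|^2 .
\]
Hence $|D^{-1}e_0|\le\|D^{-1}\dot h\|_{L^2}$, which yields these Lipschitz
constants:
\begin{equation}\label{eq:lip}
\begin{array}{c|cc}
&\text{in }\xi&\text{in }\eta\\\hline
z&1&\rho\\
x'&1/\rho&1
\end{array}
\end{equation}

Let $\tilde X:=T(\tilde\xi,\eta)$, where $\tilde\xi$ is an independent copy of
$\xi$. By It\^o's formula, the process $|D^{-1}(X_t-\tilde X_t)|^2$ has drift
$4k-2\langle\nabla V(X_t)-\nabla V(\tilde X_t),X_t-\tilde X_t\rangle$. The pair of
solutions is stationary, so
\[
\E\langle\nabla V(X)-\nabla V(\tilde X),X-\tilde X\rangle=2k .
\]
Define $\mathcal D:=f(\tilde X)-f(X)-\nabla f(X)\cdot(\tilde X-X)\ge0$. By symmetry,
the contribution of $f$ to the left side is $2\E\mathcal D$. The contribution of
$V_0$ is at least $\E|X-\tilde X|^2$. Since $\mathcal D\le2\Gamma|X-\tilde X|$, we
obtain
\begin{equation}\label{eq:breg}
\E\mathcal D\le k,\qquad\E\mathcal D^2\le8\Gamma^2k .
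\end{equation}

\emph{Step 2: the regression matrices.}
Let $\E_\xi$ and $\E_\eta$ denote integration over one noise, with the other held
fixed. Define
\[
\zeta(\xi):=\E_\eta z-\E z,\quad S:=\E\zeta\zeta^\top,\quad
J(\eta):=\E_\xi[z\zeta^\top],\quad J'(\eta):=\E_\xi[x'\zeta^\top].
\]
By \eqref{eq:lip}, $\zeta$ is $1$-Lipschitz. So it is subgaussian with variance
proxy $1$, and $S\preceq I$. The Poincar\'e inequality in $\eta$ gives
$\Cov(z\mid\xi)\preceq\rho^2I$. Hence
\[
\E J=S=\Cov(z)-\E\Cov(z\mid\xi)\succeq I/(4\ell_0).
\]
Cauchy--Schwarz and the Poincar\'e inequality in $\xi$ give
\begin{equation}\label{eq:J}
\|J\|\le1,\qquad\|J'\|\le1/\rho .
\end{equation}
Since $S\preceq I$, we have $|\E_\xi[\varphi\zeta]|^2\le\E_\xi\varphi^2$ for every
real $\varphi$. Let $\partial_i$ be the derivatives in $\eta$. For every unit vector
$u$,
\begin{equation}\label{eq:row}
\sum_i|\partial_iJ^\top u|^2=\sum_i\big|\E_\xi[\partial_i(u\cdot z)\,\zeta]\big|^2
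\le\E_\xi\sum_i\big(\partial_i(u\cdot z)\big)^2\le\rho^2 .
\end{equation}

\emph{Step 3: inverting $J$.}
Let $H:=I-JS^{-1}$. Then $\E H=0$ and $\|H\|\le M$. By \eqref{eq:row},
$\sum_i\partial_iH\,\partial_iH^\top\preceq M^2\rho^2I$. Lemma~\ref{lem:nil},
applied to $H/M$, and Markov's inequality give
\[
\mathbb P\big(\|H^p\|>\tfrac12\big)\le4kM^{2p}(3p\rho)^j\le k\Gamma^{-3}
\le\Gamma^{-2}.
\]
If $\|H^p\|\le\frac12$, then $J^{-1}=S^{-1}(I+H+\dots+H^{p-1})(I-H^p)^{-1}$. Thus
\begin{equation}\label{eq:inv}
\mathbb P\big(J\text{ is invertible and }\|J^{-1}\|\le4M^p\big)\ge1-\Gamma^{-2}.
\end{equation}

\emph{Step 4: the gradient.}
Define
\[
v:=S^{-1}\E[f(X)\zeta],\qquad f_v(x):=f(x)-v\cdot z,\qquad
g:=\nabla_zf(X)-v,\qquad\Delta:=\E|g| .
\]
Since $\Var_\nu f\le\Gamma^2$, we have $|v|\le4\ell_0\Gamma$, and so
$|g|\le M\Gamma$. Let $\phi(\eta):=\E_\xi[f_v(X)\zeta]$. Our choice of $v$ gives
$\E\phi=0$.

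The quantity $\mathcal D$ is unchanged if $f$ is replaced by $f_v$. Multiply it by
$\zeta(\tilde\xi)$ and integrate over $\tilde\xi$. Since $\E\zeta=0$,
\begin{equation}\label{eq:key}
J^\top g=\phi-J'^\top\nabla_{x'}f(X)-\E_{\tilde\xi}[\mathcal D\,\zeta(\tilde\xi)].
\end{equation}
We bound the expected norms of the three terms on the right. We use
Lemma~\ref{lem:avg} with $\Theta=M\Gamma$, for which $\log\Theta\le C\ell_0$.

By Lemma~\ref{lem:avg} and \eqref{eq:breg}, the third term contributes at most
$C\sqrt{\ell_0}\,k$. By \eqref{eq:J}, the second contributes at most $\sigma/\rho$.
For the first, the chain rule and \eqref{eq:lip} give
$|\nabla_\eta[f_v(X)]|\le\rho|g|+\sigma$. By the Maurey--Pisier inequality and
Lemma~\ref{lem:avg},
\[
\E|\phi|\le\frac\pi2\,\E\big\|\E_\xi\big[\nabla_\eta[f_v(X)]\otimes\zeta\big]
\big\|_{\HS}\le C\sqrt{\ell_0}\,(\rho\Delta+\sigma+1).
\]
Combining these bounds with \eqref{eq:inv}, \eqref{eq:key} and $|g|\le M\Gamma$, we
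get
\[
\Delta\le4M^p\Big(C\sqrt{\ell_0}\,(k+\sigma+\rho\Delta)+\frac\sigma\rho\Big)
+\frac M\Gamma .
\]
For large $C_0$, the coefficient of $\Delta$ on the right is at most $\frac12$.
Hence $\Delta\le\ell_0^{C_\eps}(k+\Gamma^\eps\sigma)$. Finally,
$\E|\nabla_zf-\E\nabla_zf|\le2\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grad}]
Center $\mu$ and rescale its principal axes so that $X=(z,x')\sim\mu$ is isotropic,
where $z$ holds the $k$ longest axes. The $\Sigma$-norm of the old gradient is the
Euclidean norm of the new one. Now $|\nabla f|\le\Gamma$ and
$|\nabla_{x'}f|\le\sigma:=L\sqrt{\lambda_{k+1}}$. The coordinates $x'$ contribute at
most $2\sigma$, so it remains to treat $g:=\nabla_zf$.

Let $Y:=tX+B_t$ with $t:=c/\log(4d\Gamma)$. By Fact~\ref{fact:loc},
$\Cov(X\mid Y)\succeq I/2$ except with probability at most $1/\Gamma$. On this
event, Proposition~\ref{prop:strong} applies to the conditional law of $\sqrt t\,X$,
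with gradient bounds $\Gamma/\sqrt t$ and $\sigma/\sqrt t$ and with
$\ell_0=C\log(4d\Gamma)$. Off this event we use $|g|\le\Gamma$. Therefore
\[
\E\big|g(X)-\E[g(X)\mid Y]\big|\le\Delta_0:=
\log^{C_\eps}(4d\Gamma)(k+\Gamma^\eps\sigma).
\]
Let $Q$ be the Markov operator that samples $Y$ given $X$, and then a new $X$ given
$Y$. The old and new points are conditionally i.i.d.\ given $Y$, so
$\E|g-Qg|\le2\Delta_0$. Since $Q$ is a contraction in $L^1(\mu)$, we get
$\E|g-Q^ig|\le2i\Delta_0$ for all $i$.

For any function $\varphi(Y)$, Gaussian integration by parts gives
$|\nabla_x\E[\varphi\mid X=x]|^2\le t\Var(\varphi\mid X=x)$. By
Fact~\ref{fact:kls},
$\Var(\E[\varphi\mid X])\le Ct\Var\varphi\le\frac12\Var\varphi$. The operator $Q$ is
this conditional expectation composed with its adjoint. So $Q$ has norm at most
$\frac12$ on centered functions in $L^2(\mu)$, and
$\E|Q^ig-\E g|\le2^{-i}\Gamma$. Take $i=\lceil\log_2\Gamma\rceil$.
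\end{proof}

We now return to the algorithm. Let $\bar\Sigma$ be the covariance of $\bar\pi$, and
let $\mathsf n(\theta):=(\nabla f(\theta),-1)$. We have
$\tr\bar\Sigma\le2\Lambda^2+1\le3\Lambda^2$. Call a pair $(\hat\Sigma,\kappa)$
\emph{good} if
\[
\bar\Sigma\preceq3(\hat\Sigma+\kappa I),\qquad
\hat\Sigma+\kappa I\preceq2(\bar\Sigma+\kappa I),
\]
and either $\hat\Sigma=0$ or $\kappa\ge\kappa_*$. The initial pair $(0,\Lambda^2)$
is good.

\begin{lemma}\label{lem:step}
If $(\hat\Sigma,\kappa)$ is good, then $\bar\Sigma\preceq432\,\ell\kappa\,\Phi$ and
$\E_\pi\|\mathsf n\|_\Phi\le1/(3\sqrt\ell)$.
\end{lemma}

\begin{proof}
The first claim is immediate. For the second, let $\Sigma$ be the covariance of
$\pi$, and put $\bar g:=\E_\pi\nabla f$ and $\Psi:=\E_\pi\|\nabla f-\bar g\|_\Sigma$.
The triangle inequality gives
\[
\E_\pi\|\mathsf n\|_{\bar\Sigma}\le\Psi+\Var_{\bar\pi}(s-\bar g\cdot\theta)^{1/2}.
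\]
The variable $s-\bar g\cdot\theta$ is log-concave, so its standard deviation is at
most $C$ times its mean absolute deviation. It is the sum of a standard exponential
variable and $f(\theta)-\bar g\cdot\theta$. By Fact~\ref{fact:kls}, the latter has
mean absolute deviation at most $C\Psi$. Hence
\begin{equation}\label{eq:normal}
\E_\pi\|\mathsf n\|_{\bar\Sigma}\le C(1+\Psi).
\end{equation}
Apply Theorem~\ref{thm:grad} with $\eps/2$ and
$k=\min(d,\lceil\Lambda^{2/3}\rceil)$. Here $\Gamma\le2\Lambda$ and
$\lambda_{k+1}\le\Lambda^{4/3}$. So the right side of \eqref{eq:normal} is at most
$\sqrt{\kappa_*}$.

If $\kappa\ge\kappa_*$, then $\Phi\preceq2(I+\bar\Sigma/\kappa)/(144\ell)$ and
$|\mathsf n|\le\sqrt2$ give
\[
\E_\pi\|\mathsf n\|_\Phi\le\frac{\sqrt2\,(\sqrt2+1)}{12\sqrt\ell}
\le\frac1{3\sqrt\ell}.
\]
If $\hat\Sigma=0$, the claim follows from $|\mathsf n|\le\sqrt2$ alone.
\end{proof}

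\subsection{Bounding the acceptance probability}

\begin{lemma}\label{lem:trials}
Let $(\hat\Sigma,\kappa)$ be good, and let $\mathcal N$ be the number of trials in
an ideal step from $u\sim\bar\pi$. Then
$\E\min(\mathcal N,\lceil e^\ell\rceil)\le C\ell$ and
$\mathbb P(\mathcal N>e^\ell)\le C\ell e^{-\ell}$.
\end{lemma}

\begin{proof}
Let $E$ be the epigraph of $f$, let $Z:=\mathfrak m(E)$, and let $E_t$ be the closed
$t$-neighborhood of $E$ in the norm $\|\cdot\|_{\Phi^{-1}}$. Then $E_t$ is the
epigraph of
\[
f_t(\theta):=\min\{f(\theta+w)-\tau:\|(w,\tau)\|_{\Phi^{-1}}\le t\}.
\]
The quotient $(f-f_t)/t$ is bounded. As $t\downarrow0$, it tends to
$\|\mathsf n(\theta)\|_\Phi$ wherever $f$ is differentiable. So
$\mathfrak m(E_t)/Z=\E_\pi e^{f-f_t}$ has right derivative
$\E_\pi\|\mathsf n\|_\Phi$ at $t=0$. The set $\{(u,t):u\in E_t\}$ is convex, so
$\mathfrak m(E_t)$ is log-concave in $t$ by Pr\'ekopa's theorem. With
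Lemma~\ref{lem:step}, this gives
\begin{equation}\label{eq:growth}
\mathfrak m(E_t)\le Z\exp\big(t/(3\sqrt\ell)\big)\qquad\text{for all }t\ge0 .
\end{equation}

Let $\mathfrak m':=\mathfrak m*N(0,\Phi)$, so that
$\mathfrak m=\int q_y\,\mathfrak m'(dy)$. A trial succeeds with probability
$\alpha(y):=q_y(E)$, and the point $y$ in the step has law
$\alpha(y)\mathfrak m'(dy)/Z$.

The measure $q_y$ is $1$-strongly log-concave in the norm $\|\cdot\|_{\Phi^{-1}}$.
So, for $i\ge1$, the bound $\alpha(y)>e^{-i}$ implies
$q_y(E_{3\sqrt i})\ge\frac12$. By \eqref{eq:growth},
\[
\mathfrak m'\{\alpha>e^{-i}\}\le2\,\mathfrak m(E_{3\sqrt i})
\le2Ze^{\sqrt{i/\ell}}\le2Ze^{1+i/\ell}.
\]
Hence $\mathbb P(e^{-i}<\alpha(y)\le e^{1-i})\le2e^{2-i+i/\ell}$. Given $y$, the
expected number of trials is $1/\alpha(y)$. Therefore
\[
\E\min(\mathcal N,\lceil e^\ell\rceil)\le
C\sum_{i\ge1}\min(e^i,e^\ell)\,e^{-i+i/\ell}\le C\ell .
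\]
The second claim follows from Markov's inequality.
\end{proof}

\subsection{Bounding the dependence between samples}

We write $\mathrm I(\cdot\,;\cdot)$ for mutual information.

\begin{lemma}\label{lem:info}
Let $X$ be log-concave in $\R^n$, with $n\le e^\ell$ and
$\Cov X\preceq\kappa'\Phi$ for some $\kappa'\ge1$. Let $W$ be a random variable with
$\mathrm I(W;X)<\infty$. Let $Y=X+G$, where $G\sim N(0,\Phi)$ is independent of
$(W,X)$. Then, with $\gamma=c/(\ell\kappa')$,
\[
\mathrm I(W;Y)\le(1-\gamma)\,\mathrm I(W;X)+\gamma e^{-18\ell}.
\]
\end{lemma}

\begin{proof}
After an affine map, $X$ is isotropic and $\Phi\succeq I/\kappa'$. We use the
notation of Fact~\ref{fact:loc}, with $B$ independent of $(W,X)$. The variable $Y$
can be generated by adding independent noise to $Y_{\kappa'}/\kappa'$. So
$\mathrm I(W;Y)\le\mathrm I(W;\mathcal F_{\kappa'})$.

Put $\iota_t:=\mathrm I(W;X\mid\mathcal F_t)=\iota_0-\mathrm I(W;\mathcal F_t)$.
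Apply the identity between mutual information and mean squared error \cite{GSV},
with and without conditioning on $W$. Subtracting gives
\begin{equation}\label{eq:immse}
-\iota_t'=\tfrac12\,\E\big|\E[X-a_t\mid W,\mathcal F_t]\big|^2 .
\end{equation}
If $Z$ is centered and subgaussian with variance proxy $v$, the variational formula
for relative entropy gives
\begin{equation}\label{eq:dv}
\E|\E[Z\mid W]|^2\le2v\,\mathrm I(W;Z).
\end{equation}
Given $\mathcal F_t$, the vector $X-a_t$ has variance proxy $1/t$. So
$-\iota_t'\le\iota_t/t$, which means that $t\iota_t$ is nondecreasing.

For small $t$ we need a different bound. Let $t_0=c/\ell\le1$ be the time in
Fact~\ref{fact:loc}, and let $\tau:=\inf\{t:\|\mathsf A_t\|>2\}$. For $t\le t_0$ put
\[
Z_t:=(a_{t_0\wedge\tau}-a_{t\wedge\tau})+(X-a_{t_0}).
\]
The first summand is a martingale increment with quadratic variation at most
$4t_0I$. The second is centered with variance proxy $1/t_0$ given
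$\mathcal F_{t_0}$. So, given $\mathcal F_t$, the vector $Z_t$ is centered with
variance proxy $5/t_0$. By orthogonality of martingale increments,
\[
\E|X-a_t-Z_t|^2\le\E\big[\mathbf 1\{\tau<t_0\}\tr\mathsf A_\tau\big]
\le2ne^{-20\ell}\le2e^{-19\ell}.
\]
Given $X$ and $\mathcal F_t$, the vector $Z_t$ depends only on future increments of
$B$. Hence $\mathrm I(W;Z_t\mid\mathcal F_t)\le\iota_t\le\iota_0$. Now
\eqref{eq:immse} and \eqref{eq:dv} give
$-\iota_t'\le10\iota_0/t_0+2e^{-19\ell}$ for $t\le t_0$.

At $t_1:=t_0/20$ we thus have $\iota_{t_1}\ge\frac12(\iota_0-e^{-18\ell})$. It
follows that
\[
\iota_{\kappa'}\ge\frac{t_1}{\kappa'}\,\iota_{t_1}\ge
\frac{t_1}{2\kappa'}\big(\iota_0-e^{-18\ell}\big).
\]
This is the claim, with $\gamma=t_1/(2\kappa')$.
\end{proof}

\begin{lemma}\label{lem:indep}
Let $(\hat\Sigma,\kappa)$ be good, with $1\le\kappa\le\Lambda^2$. Let
$u_0\sim\bar\pi$, and let $u_i:=\mathrm{Walk}(u_{i-1},\hat\Sigma,\kappa)$ with ideal
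steps. For $n'\le e^\ell$, the law of $(u_1,\dots,u_{n'})$ is within TV distance
$e^{-8\ell}$ of $\bar\pi^{\otimes n'}$.
\end{lemma}

\begin{proof}
Let $\kappa':=432\ell\kappa$, so that $\bar\Sigma\preceq\kappa'\Phi$ by
Lemma~\ref{lem:step}. By the capacity bound for a Gaussian channel, the mutual
information between $u_0$ and the state after one step is at most
$\frac12\tr(\Phi^{-1}\bar\Sigma)\le(d+1)\kappa'\le e^\ell$.

Every later state has law $\bar\pi$, and depends on the past only through the point
$y$ of its step. So Lemma~\ref{lem:info} applies to each step, with $W=u_0$. After
$\lceil C\ell^3\kappa\rceil$ steps it gives $\mathrm I(u_0;u_1)\le2e^{-18\ell}$.

By the Markov property and stationarity, the relative entropy of
$(u_1,\dots,u_{n'})$ with respect to $\bar\pi^{\otimes n'}$ equals
$(n'-1)\,\mathrm I(u_0;u_1)$. Pinsker's inequality completes the proof.
\end{proof}

\subsection{Bounding the error of the covariance estimate}

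\begin{lemma}\label{lem:cov}
Consider an iteration of the while loop of Algorithm~\ref{alg:main}. If the points
$\theta$ used to form $w_1,\dots,w_{2n}$ are independent with law $\pi$, then the
new pair is good with probability at least $1-e^{-4\ell}$.
\end{lemma}

\begin{proof}
Let $\kappa$ be the new value, so that $1\le\kappa_*\le\kappa\le\Lambda^2$. Let
$\Sigma_0$ be the covariance of $(\theta,f(\theta))$. Then
$\bar\Sigma-I\preceq\Sigma_0\preceq\bar\Sigma$. Put $P:=\Sigma_0+\kappa I$ and
$v_i:=(w_{2i}-w_{2i-1})/\sqrt2$, and note that $|v_i|^2\le4\Lambda^2$.

The matrices $P^{-1/2}(v_iv_i^\top+\kappa I)P^{-1/2}$ are independent and positive
semidefinite. They have mean $I$ and norm at most $5\Lambda^2/\kappa$. By the matrix
Chernoff bound \cite{Tro},
\[
\tfrac12P\preceq\hat\Sigma+\kappa I\preceq2P
\]
except with probability $2(d+1)e^{-cn\kappa/\Lambda^2}\le e^{-4\ell}$. Since
$\bar\Sigma\preceq P\preceq\bar\Sigma+\kappa I$, the new pair is good.
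\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The while loop has $O(\log\Lambda)$ iterations, each with $O(\ell^4\Lambda^2)$
steps. It ends with $\kappa\le\min(\Lambda^2,2\kappa_*)$. So each output takes
$O(\ell^3\kappa_*)$ steps. The total number $\mathcal T$ of steps is
$O(N\ell^5\Lambda^2)$. By the choice of $\ell$, we have $\mathcal T\le e^{\ell/2}$.

\medskip\noindent\textbf{Total variation bound.}
Consider first the algorithm with an exact initial point and ideal steps. Suppose
that an iteration of the while loop starts with a good pair, and with a state
$u\sim\bar\pi$ that is independent of the pair. By Lemma~\ref{lem:indep}, its $2n+1$
points can be coupled with independent samples from $\bar\pi$, with failure
probability at most $e^{-8\ell}$. By Lemma~\ref{lem:cov}, the new pair is then good
except with probability $e^{-4\ell}$. The last point is not used in $\hat\Sigma$, so
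it is independent of the new pair.

By induction, the last loop starts in the same situation, and Lemma~\ref{lem:indep}
applies to its $N$ outputs. Using Lemma~\ref{lem:init} for the initial point, and
for the at most $\mathcal T\lceil e^\ell\rceil$ proposals, adds an error of at most
$e^{-3\ell}$. All these couplings together fail with probability at most
$e^{-2\ell}$. By Lemma~\ref{lem:trials}, the limit on the number of trials adds at
most $C\mathcal T\ell e^{-\ell}$. The total is at most $\delta$.

\medskip\noindent\textbf{Bounding the number of evaluations and operations.}
By Lemma~\ref{lem:trials}, a step from $\bar\pi$ with a good pair makes $O(\ell)$
evaluations in expectation. No step makes more than $\lceil e^\ell\rceil$. So a
failure of the couplings adds at most $e^{-2\ell}\lceil e^\ell\rceil\le1$ to the
expected cost of a step.

Thus the set-up, including the initial point, makes $O(\ell^6\Lambda^2)$ evaluations
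in expectation. Each output makes
$O(\ell^4\kappa_*)=\tO(\Lambda^{4/3+\eps})$ evaluations in expectation. The bound on
arithmetic operations follows from Lemma~\ref{lem:init}.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BaK} K.~Balasubramanian and S.~Kasiviswanathan. A dimension-free bound on
the Poincar\'e constant of isotropic log-concave measures. arXiv:2610.07728, 2026.
\bibitem{BK} P.~Bizeul and B.~Klartag. Distances between non-symmetric convex
bodies: optimal bounds up to polylog. arXiv:2510.20511, 2025.
\bibitem{BKL} P.~Bizeul, B.~Klartag, and J.~Lehec. Presenting a proof of the
Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474, 2026.
\bibitem{Bog} V.~I. Bogachev. \emph{Gaussian Measures}. AMS, 1998.
\bibitem{CCDR} F.~Chen, S.~Chewi, C.~Daskalakis, and A.~Rakhlin. High-accuracy
sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.
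\bibitem{CE} Y.~Chen and R.~Eldan. Localization schemes: a framework for proving
mixing bounds for Markov chains. In \emph{FOCS}, 2022.
\bibitem{CK} Y.~Chen and Y.~Kook. On two proofs of $d^2$ mixing of weighted Dikin
walks. arXiv:2608.28566, 2026.
\bibitem{EGT} A.~Eskenazis, A.~Giannopoulos, and N.~Tziotziou. Functional perimeter
and the dimensional Brunn--Minkowski inequality for log-concave measures.
arXiv:2605.02747, 2026.
\bibitem{GLL} S.~Gopi, Y.~T. Lee, and D.~Liu. Private convex optimization via
exponential mechanism. In \emph{COLT}, 2022. arXiv:2203.00263.
\bibitem{GSTY} A.~Gu, B.~Shi, K.~Tian, and H.~Yang. Polytope sampling at the speed
of isoperimetry. arXiv:2610.23775, 2026.
\bibitem{GKMSZ} Y.~Gu, N.~L. Kuang, Y.-A. Ma, Z.~Song, and L.~Zhang. Log-concave
sampling from a convex body with a barrier: a robust and unified Dikin walk. In
\emph{NeurIPS}, 2024.
\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u. Mutual information and minimum
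mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 51, 2005.
\bibitem{HST} H.~Haario, E.~Saksman, and J.~Tamminen. An adaptive Metropolis
algorithm. \emph{Bernoulli}, 7, 2001.
\bibitem{JLLV} H.~Jia, A.~Laddha, Y.~T. Lee, and S.~Vempala. Reducing isotropy and
volume to KLS: faster rounding and volume algorithms. arXiv:2008.02146.
\bibitem{JC} M.~Jiang and Y.~Chen. Regularized Dikin walks for sampling truncated
logconcave measures, mixed isoperimetry and beyond worst-case analysis.
arXiv:2412.11303, 2024.
\bibitem{KV} Y.~Kook and S.~Vempala. Sampling and integration of logconcave
functions by algorithmic diffusion. In \emph{STOC}, 2025.
\bibitem{KVZ} Y.~Kook, S.~Vempala, and M.~Zhang. In-and-Out: algorithmic diffusion
for sampling convex bodies. In \emph{NeurIPS}, 2024.
\bibitem{Led} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. AMS, 2001.
\bibitem{LST} Y.~T. Lee, R.~Shen, and K.~Tian. Structured logconcave sampling with a
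restricted Gaussian oracle. In \emph{COLT}, 2021.
\bibitem{LMW} J.~Liang, S.~Mitra, and A.~Wibisono. Characterizing dependence of
samples along the Langevin dynamics and algorithms via contraction of $\Phi$-mutual
information. In \emph{COLT}, 2025.
\bibitem{LPST} Y.~P. Liu, R.~Peng, A.~Stepin, and C.~Tang. Near-optimal oracle
bounds for isotropic rounding. arXiv:2610.06706, 2026.
\bibitem{LV} L.~Lov\'asz and S.~Vempala. Fast algorithms for logconcave functions:
sampling, rounding, integration and optimization. In \emph{FOCS}, 2006.
\bibitem{MV} O.~Mangoubi and N.~K. Vishnoi. Sampling from log-concave distributions
over polytopes via a soft-threshold Dikin walk. arXiv:2206.09384, 2022.
\bibitem{MV2} O.~Mangoubi and N.~K. Vishnoi. Faster sampling from log-concave
densities over polytopes via efficient linear solvers. arXiv:2409.04320, 2024.
\bibitem{Mil} E.~Milman. On the role of convexity in isoperimetry, spectral gap and
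concentration. \emph{Invent. Math.}, 177, 2009.
\bibitem{Pis} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In
\emph{Lecture Notes in Math.} 1206, Springer, 1986.
\bibitem{SZ} Z.~Song and X.~Zhang. An $O(1)$ bound for the KLS constant.
arXiv:2610.01447, 2026.
\bibitem{Tro} J.~A. Tropp. User-friendly tail bounds for sums of random matrices.
\emph{Found. Comput. Math.}, 12, 2012.
\end{thebibliography}

\appendix

\section{Proof of Corollary~\ref{cor:smooth}}\label{app:smooth}

Finite differences at $a$ use $d+1$ evaluations and give a vector $v$ with
$|v-\nabla f(a)|\le1/R$. The function $f_1(\theta):=f(\theta)-v\cdot\theta$ is then
$L$-Lipschitz on $K$, with $LR\le2\beta R^2+1$. Run Algorithm~\ref{alg:main} on
$f_1$, with $\mathfrak m$ multiplied by $e^{-v\cdot\theta}$, and with $v\cdot\theta$
added to $\psi$ in Lemma~\ref{lem:init}. The target is still $\pi$, and the
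proposals are still Gaussians restricted to $K\times\R$. So the bounds on the error
and on the number of evaluations in Section~\ref{sec:proof} are unchanged.

The only property of $\kappa_*$ used there is $\sqrt{\kappa_*}\ge C(1+\Psi)$, with
$\Psi$ as in \eqref{eq:normal}. The quantity $\Psi$ is unaffected by rescaling and
by subtracting a linear function from $f$. For a unit vector $u$, the
Brascamp--Lieb inequality on the convex set $K$ gives
\[
\Var_\pi(u\cdot\nabla f)\le\E_\pi\,u^\top\nabla^2f\,u\le\beta .
\]
(Apply it to smooth, strongly convex approximations of $f$ and pass to the limit.)
Hence $\Psi^2\le\tr(\Sigma\Cov_\pi\nabla f)\le\beta R^2$. We may therefore take
$\kappa_*=C(1+\beta R^2)$, which proves the corollary. \qed

\section{Lower bounds for fixed proposals}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Under $\pi$, the variable $\|\theta\|_\infty$ has density proportional to
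$t^{d-1}e^{-t}$ on $[0,d]$. This density increases on $[0,d-1]$, so
$\E\|\theta\|_\infty^2\ge cd^2$. Given $\|\theta\|_\infty$, the point $\theta$ is
uniform on the surface of a cube. Hence $\Sigma=\sigma^2I$ with $\sigma\ge cd$. Also
$\E\nabla f=0$ by symmetry, and $|\nabla f|=1$ almost everywhere. This proves the
first claim, since $(LR)^{2/3}=d$.

Let $q$ be the density of the increments. The superlevel sets of $\pi$ are cubes of
side at most $2d$. So an increment $h$ is accepted in stationarity with probability
\[
\int\min(\pi(\theta),\pi(\theta+h))\,d\theta\le
\prod_{i=1}^d\Big(1-\frac{|h_i|}{2d}\Big)_+\le e^{-\|h\|_1/(2d)}.
\]
The Dirichlet form of the $i$th coordinate function is therefore at most
$M_i:=\int h_i^2\,\tilde q(h)\,dh$, where $\tilde q(h):=q(h)e^{-\|h\|_1/(2d)}$.

The function $\tilde q$ is log-concave. Let $Z$ be its integral. The comparison of
first and second moments gives $\sqrt{M_i}\le CZ^{-1/2}\int|h_i|\,\tilde q(h)\,dh$.
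Summing over $i$ and using Cauchy--Schwarz,
\[
\sum_{i=1}^d\sqrt{M_i}\le
C\Big(\int\|h\|_1^2\,e^{-\|h\|_1/(2d)}q(h)\,dh\Big)^{1/2}\le Cd .
\]
So $M_i\le C$ for some $i$. That coordinate has variance $\sigma^2\ge cd^2$. Hence
the spectral gap is at most $C/d^2=C(LR)^{-4/3}$.
\end{proof}

\end{document}
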